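# A SHORT PROOF OF SHORACK'S THEOREM ON LINEAR COMBINATIONS OF FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_{N1}\le\cdots\le X_{NN}$ be the order statistics of independent uniform $(0,1)$ variables $X_1,\dots,X_N$. Write $F_N$ for the empirical df, so that $F_N^{-1}(t)=X_{N,\lceil Nt\rceil}$. Given a Borel function $g$ and constants $c_{Ni}$, put

$$T_N=N^{-1}\sum_{i=1}^N c_{Ni}\,g(X_{Ni}).\tag{1.1}$$

The limiting weights are described by a signed measure $\nu$ on $(0,1)$. Its total variation $|\nu|$ is assumed finite on compact subintervals, but may have infinite total mass. We write $\|f\|_\nu=\int|f|\,d|\nu|$, and $\|\cdot\|_2$ for the norm of $L^2(P)$. Let $I(t)=t$, let $w(t)=\min(t,1-t)$, and define

$$U_N=N^{1/2}(F_N-I),\qquad V_N=N^{1/2}(F_N^{-1}-I),\qquad L_N=N^{1/2}(g\circ F_N^{-1}-g).$$

Fix numbers $\beta_N\to0$ such that the $N\beta_N$ are integers tending to infinity, and take $N$ so large that $1/N\le\beta_N<\frac12$. Let $L_N^*$ equal $L_N$ on $B_N=[\beta_N,1-\beta_N]$ and $0$ elsewhere. (Deleting an endpoint of $B_N$ changes nothing below.)

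Shorack [12] showed that $L_N^*$ converges in $\|\cdot\|_\nu$ under two conditions, (C1) and (C2), on $g$ and $\nu$. For $\nu$ with a density he deduced that $N^{1/2}(T_N-\int g\,d\nu)$ is asymptotically normal under three further conditions, (C3)–(C5), on the weights and the tails. These are his Theorems 4.1 and 5.1, and we give a short proof of both. The conditions are stated in Sections 4 and 5; the bound on $g'$ in (C1) is understood, as in his proof, to hold Lebesgue a.e.

The proof takes expectations inside the integral over $t$, so that it needs the second moments of only one order statistic at a time. Section 2 obtains these with one integration by parts. Section 3 uses the strong law to keep the order statistics near their expected positions. Dominated convergence then reduces the problem to the central limit theorem for i.i.d. sums (Sections 4 and 5). No weak convergence theory for processes is used. Section 6 adds point masses and joint limits. The sample size is nonrandom throughout; we do not treat the extension sketched in Section 8 of [12].

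The closest earlier work, besides [12], is in [3], [5], [6] and [15]. It is discussed in Section 7.

**2. A covariance identity.** Fix $0<t<1$ and let $H(x)=\min(x,t)-xt$. This function is 1-Lipschitz, vanishes at $0$ and $1$, and has $H(t)=t(1-t)$. With $H'(x)=1\{x\le t\}-t$ we have

$$U_N(t)=N^{-1/2}\sum_{j=1}^N H'(X_j),\qquad EU_N(t)=0,\qquad EU_N(t)^2=t(1-t)\le w(t).$$

**Lemma 2.1.** *Let $i\le N$ be an integer with $Nt\le i\le Nt+1$, and put $V=N^{1/2}(X_{Ni}-t)$. Then*

$$EV^2\le t(1-t)+2/N,\tag{2.1}$$

$$E[U_N(t)+V]^2\le5N^{-1/2}.\tag{2.2}$$

*In particular these bounds hold for $V=V_N(t)$.*

**Proof.** The beta variable $Y=X_{Ni}$ has mean $p=i/(N+1)$ and variance $p(1-p)/(N+2)$. Since $|p-t|\le1/(N+1)$, we get $EV^2\le p(1-p)+1/N\le t(1-t)+2/N$.

Now hold all observations but $X_j$ fixed. As a function of $X_j$, $Y$ is continuous and piecewise linear, with slope $1$ where $X_j=Y$ and slope $0$ elsewhere. Integration by parts in $X_j$ gives

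$$E[H'(X_j)Y]=-E[H(Y)\,1\{X_j=Y\}].$$

Almost surely exactly one $X_j$ equals $Y$. Summing over $j$ therefore yields

$$E[U_N(t)V]=-EH(Y).\tag{2.3}$$

By (2.1) and (2.3),

$$E[U_N(t)+V]^2\le 2/N+2E[H(t)-H(Y)]\le2/N+2E|Y-t|.$$

Finally, (2.1) gives $EV^2\le\frac94$, so $2E|Y-t|\le3N^{-1/2}$. ∎

**3. Linear bounds.** Put $m_i=\min(i,N+1-i)$.

**Lemma 3.1.** (a) *For every $\eta>0$, the probability of*

$$G_N=\{|F_N^{-1}(t)-t|\le\eta\,w(t)\text{ for all }t\in B_N\}$$

*tends to $1$.*

(b) *$Z_N=\max_{i\le N}\,m_i/[Nw(X_{Ni})]$ is bounded in probability.*

**Proof.** The vector $(X_{Ni})_{i\le N}$ has the law of $(S_i/S_{N+1})_{i\le N}$, where the $S_i$ are partial sums of independent standard exponential variables. By the strong law, $S_i/i\to1$ a.s., and hence $\sup_i i/S_i<\infty$ a.s. Thus

$$\max_{i\ge N\beta_N}|NX_{Ni}/i-1|\to_p0,\qquad\max_{i\le N}\,i/(NX_{Ni})=O_p(1).$$

Both statements also hold for the reflected order statistics $1-X_{N,N+1-i}$, and the second gives (b).

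For $t\in B_N$ and $i=\lceil Nt\rceil$, the ranks $i$ and $N+1-i$ are at least $N\beta_N$. They lie within $1$ of $Nt$ and $N(1-t)$ respectively. So $F_N^{-1}(t)/t$ and $[1-F_N^{-1}(t)]/(1-t)$ tend to $1$ in probability, uniformly on $B_N$. This gives (a). ∎

**4. Linearization of $L_N^*$.**

**Theorem 4.1.** *Suppose that*

(D) *there are $0<\eta<1$ and a Borel function $D$ with $\|Dw^{1/2}\|_\nu<\infty$ such that, for $|\nu|$-a.e. $t$, $g'(t)$ exists and*

$$|g(u)-g(t)|\le D(t)|u-t|\quad\text{whenever }|u-t|\le\eta\,w(t).$$

*Then*

$$\|g'w^{1/2}\|_\nu<\infty\qquad\text{and}\qquad\|L_N^*+g'U_N\|_\nu\to_p0.\tag{4.1}$$

**Proof.** The first assertion holds because $|g'|\le D$ a.e. $|\nu|$. Fix a point $t$ as in (D), with $D(t)<\infty$, and suppress it from the notation. Put

$$r_N=E\big[1_{G_N}|L_N^*+g'U_N|\big].$$

If $t\notin B_N$, then $r_N\le Dw^{1/2}$.

If $t\in B_N$, then $w\ge1/N$, so $\|V_N\|_2\le2w^{1/2}$ by (2.1). Let $A_N$ be the difference quotient of $g$ between $t$ and $F_N^{-1}(t)$, taken to be $g'$ if these points coincide. Then

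$$L_N+g'U_N=(A_N-g')V_N+g'(U_N+V_N),$$

and Cauchy–Schwarz gives

$$r_N\le2w^{1/2}\,\|1_{G_N}(A_N-g')\|_2+D\,\|U_N+V_N\|_2.\tag{4.2}$$

On $G_N$ we have $|A_N-g'|\le2D$. Also $\|U_N+V_N\|_2\le3w^{1/2}$. Hence $r_N\le7Dw^{1/2}$ in all cases.

Our fixed $t$ lies in $B_N$ for all large $N$. The first norm in (4.2) tends to $0$ by bounded convergence, because $F_N^{-1}(t)\to_pt$ by (2.1). The second tends to $0$ by (2.2). Fubini's theorem and dominated convergence now give

$$E\big[1_{G_N}\|L_N^*+g'U_N\|_\nu\big]=\int r_N\,d|\nu|\to0.$$

Since $P(G_N)\to1$, the theorem follows. ∎

**Proposition 4.1.** *Suppose (4.1) holds, and let*

$$\psi(x)=-\int g'(t)\,[1\{x\le t\}-t]\,d\nu(t).$$

*Then*

$$\int L_N^*\,d\nu=N^{-1/2}\sum_{j=1}^N\psi(X_j)+o_p(1)\to_d N(0,\sigma^2),$$

*where*

$$\sigma^2=\iint g'(s)g'(t)\,[\min(s,t)-st]\,d\nu(s)\,d\nu(t)<\infty.\tag{4.3}$$

**Proof.** By Minkowski's inequality, $\int|g'(t)|\,|1\{X_1\le t\}-t|\,d|\nu|(t)$ has $L^2(P)$ norm at most $\|g'w^{1/2}\|_\nu$. So Fubini's theorem applies and gives $E\psi(X_1)=0$ and $E\psi(X_1)^2=\sigma^2<\infty$. The normalized sum equals $-\int g'U_N\,d\nu$. Now use (4.1) and the central limit theorem. ∎

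It remains to match Theorem 4.1 with the formulation in [12]. Let $Q$ be the class of Pyke and Shorack [11]. It consists of the continuous functions $q$ on $[0,1]$ that dominate some $\bar q\ge0$ which is nondecreasing on $[0,\frac12]$, is nonincreasing on $[\frac12,1]$, and satisfies $C^2=\int_0^1\bar q^{-2}\,dI<\infty$. Monotonicity gives $w\bar q^{-2}\le C^2$, and so

$$w^{1/2}\le Cq.\tag{4.4}$$

In [12] the sequence $\beta_N$ must satisfy $q_0(\beta_N)q_0(1/N)/\beta_N\to0$ for some $q_0\in Q$. By (4.4), this implies our assumption $N\beta_N\to\infty$.

For $0<\lambda<1$, let $h_\lambda(t)$ equal $h(\lambda t)$ if $t\le\frac12$, and $h(1-\lambda(1-t))$ otherwise. Shorack's conditions are:

(C1) $g$ is absolutely continuous on compact subintervals of $(0,1)$, and $g'$ exists a.e. $|\nu|$. Moreover $|g'|\le h$ Lebesgue a.e., where $h$ is finite, nonincreasing on $(0,\frac12]$ and nondecreasing on $[\frac12,1)$.

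(C2) $\|h_\lambda q\|_\nu<\infty$ for some $q\in Q$ and $0<\lambda<1$.

His conclusion refers to a special probability space, carrying versions of the $U_N$ and a Brownian bridge $U_0$ with $\sup|U_N-U_0|\to0$ a.s. On such a space put $L_0=-g'U_0$.

**Corollary 4.1.** (a) *Conditions (C1) and (C2) imply (D), and hence (4.1).*

(b) *If $\|g'w^{1/2}\|_\nu<\infty$, then (4.1) is equivalent to $\|L_N^*-L_0\|_\nu\to_p0$ on the special space.*

*In particular, Theorem 4.1 of [12] holds.*

**Proof.** (a) Take $\eta=1-\lambda$ and consider the points $u$ with $|u-t|\le\eta w(t)$. If $t\le\frac14$, they lie in $[\lambda t,\frac12]$, so $D(t)=h_\lambda(t)$ serves. The case $t\ge\frac34$ is symmetric. If $\frac14<t<\frac34$, they lie in $[\lambda/4,1-\lambda/4]$, where $h$ is bounded, so a constant serves. Integrability follows from (C2), (4.4) and the local finiteness of $|\nu|$.

(b) Statement (4.1) depends only on the law of each $U_N$, so it may be checked on the special space. There $U_N(t)-U_0(t)$ tends to $0$ a.s. and has $L^2$ norm at most $2w(t)^{1/2}$. Thus $E|U_N(t)-U_0(t)|$ tends to $0$ and obeys the same bound. Dominated convergence gives $E\|g'(U_N-U_0)\|_\nu\to0$. ∎

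**Remark.** The variants in [12] are also cases of (D), with $\eta=1-\lambda$. For Theorem 4.1′ take $D=M|g'|$, with the constant $M$ of that theorem. For Theorem 4.1″ make the same choice near $0$ and $1$, and use a Lipschitz constant in between. We read the trimmed alternative in that theorem as saying that $\nu$ vanishes near $0$ and $1$.

**Remark.** Two points in the statement of the hypotheses are essential.

First, $|g'|\le h$ a.e. $|\nu|$ would not suffice in (C1). Take $g(t)=(\frac12-t)_+^{1/2}$ and $d\nu=(t-\frac12)^{-1/2}dt$ on $(\frac12,\frac34)$, so that $g'=0$ and $L_0=0$ a.e. $|\nu|$. For large $N$ we have $\|L_N^*\|_\nu\ge2$ on the event $F_N(\frac12-N^{-1/2})\ge\frac12+N^{-1/2}$. The probability of this event has a positive limit.

Second, the exponent $-2$ in the definition of $Q$ cannot be replaced by $-1$. That would admit $g=I$, $q=w^{3/4}$ and $d\nu=t^{-3/2}dt$, for which (4.3) diverges.

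**5. Limiting distribution of $T_N$.** Now let $d\nu=J\,dI$, and put $J_N(t)=c_{N,\lceil Nt\rceil}$. Let $\mathcal E_N$ be the set of ranks $i$ with $i\le N\beta_N$ or $i>N(1-\beta_N)$.

**Theorem 5.1.** *Suppose (4.1) holds, as it does under (D) or under (C1) and (C2). Suppose also that*

(C3) *$|g|\le k$, where $k$ is symmetric about $\frac12$ and nondecreasing on $[\frac12,1)$, and for some $0<\lambda<1$*

$$N^{1/2}\int_{B_N}|J_N-J|\,k_\lambda\,dI\to0;$$

(C4) *for some $K,\theta>0$ we have $|g(t)|\le K[t(1-t)]^{-\theta}$ on $(0,1)$, and*

$$N^{-1/2}\sum_{i\in\mathcal E_N}|c_{Ni}|\,(m_i/N)^{-\theta}\to0;$$

(C5) *$\mu=\int g\,d\nu$ exists, and $N^{1/2}\int_{B_N^c}g\,d\nu\to0$.*

*Then, with $\psi$ and $\sigma^2$ as in Proposition 4.1,*

$$N^{1/2}(T_N-\mu)=N^{-1/2}\sum_{j=1}^N\psi(X_j)+o_p(1)\to_dN(0,\sigma^2).\tag{5.1}$$

**Remark.** This contains Theorem 5.1 of [12]. The first two hypotheses there are $\|L_N^*-L_0\|_\nu\to_p0$ and $\|g'q\|_\nu<\infty$ for some $q\in Q$. They imply (4.1), by (4.4) and Corollary 4.1(b). In the upper tail, (C4) is stated there with $1-i/N$ in place of the larger number $m_i/N$, which is a stronger requirement.

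**Proof.** Since $N\beta_N$ is an integer,

$$\begin{aligned}N^{1/2}(T_N-\mu)={}&\int L_N^*\,d\nu+N^{1/2}\int_{B_N}(J_N-J)\,g\circ F_N^{-1}\,dI\\&+N^{-1/2}\sum_{i\in\mathcal E_N}c_{Ni}\,g(X_{Ni})-N^{1/2}\int_{B_N^c}g\,d\nu.\end{aligned}$$

Proposition 4.1 handles the first term, and (C5) the last.

For the second term take $\eta=1-\lambda$ in Lemma 3.1(a). On $G_N$ we have $w\circ F_N^{-1}\ge\lambda w$ throughout $B_N$, and hence $|g\circ F_N^{-1}|\le k(\lambda w)=k_\lambda$ there. So this term is $o_p(1)$ by (C3).

For the third term, $t(1-t)\ge w(t)/2$ gives

$$|g(X_{Ni})|\le K(2Z_N)^\theta(m_i/N)^{-\theta}\quad\text{for all }i.$$

So this term is $o_p(1)$ by (C4) and Lemma 3.1(b). ∎

**6. Point masses and joint limits.** Fix $p_1,\dots,p_s\in(0,1)$ at which $g$ is differentiable, and constants $d_{Nl}=d_l+o(N^{-1/2})$. Put

$$T_N'=T_N+\sum_{l=1}^sd_{Nl}\,g(X_{N,\lfloor Np_l\rfloor+1}),\qquad\nu'=\nu+\sum_{l=1}^sd_l\delta_{p_l}.$$

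**Theorem 6.1.** *Under these assumptions and those of Theorem 5.1, (5.1) holds for $T_N'$, with $\mu$, $\psi$ and $\sigma^2$ computed from $\nu'$. Any finite family of such statistics, formed from one sample, is jointly asymptotically normal after this centering and scaling. The limiting covariances are $E[\psi_a(X_1)\psi_b(X_1)]$, where $\psi_a$ belongs to the $a$th statistic.*

**Proof.** Lemma 2.1 applies with $t=p_l$ and $i=\lfloor Np_l\rfloor+1$. Differentiability at $p_l$ then gives

$$N^{1/2}[d_{Nl}\,g(X_{Ni})-d_l\,g(p_l)]=-d_l\,g'(p_l)U_N(p_l)+o_p(1).$$

Add these relations to (5.1), and apply the multivariate central limit theorem. ∎

**7. Comparison with other results.** Three ideas above are Shorack's [12]: factoring $L_N$ through a difference quotient, bounding that quotient on an event of high probability, and the decomposition in Section 5. He controls the other factor in a weighted supremum norm. This requires weak convergence of the empirical process, an almost surely convergent construction, and a modification of a weighted convergence theorem in [11]. His linear bound rests on the same theorem, and for the extreme terms he refers to an argument of Stigler. Lemmas 2.1 and 3.1 replace all of this. They also allow $w^{1/2}$, which is not in $Q$, in place of $q$. The later treatments in [13] and [14, Chapter 19] again use weighted empirical processes.

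The two lemmas are not new as facts. The approximation of $V_N(t)$ by $-U_N(t)$ is due to Bahadur [1], and Duttweiler [6] found its exact mean-square error for uniform samples. The derivative used for (2.3) also underlies the projection of an order statistic in Stigler [15]. Sharper ratio bounds than Lemma 3.1 are in Wellner [16]. Passing from pointwise moment bounds to convergence of integrals is a known device; see Cremers and Kadelka [4], and Mason [8] for quantile processes in $L^2$. For the uniform quantile process, the condition $\|w^{1/2}\|_\nu<\infty$ appears in [14, page 470] and in Csörgő, Horváth and Shao [5]. What we add is the observation that these elementary facts, combined in (4.2), suffice for the whole of Shorack's theorem.

Chernoff, Gastwirth and Johns [3] expand the statistic itself in exponential variables, whereas we use such variables only to apply the strong law. Stigler [15] projects the whole statistic, which calls for covariance estimates for pairs of order statistics. No such pairs occur here. Moore's short proof [10] needs a regular weight function, while our $\nu$ in Section 4 may even be singular.

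Other results have hypotheses of a different kind, and we do not claim to recover them. Mason and Shorack [9] give necessary and sufficient conditions for regularly varying weights. Kaji [7] and Beare and Kaji [2] prove convergence of untruncated quantile processes in $L^1(0,1)$, with Lebesgue measure, by establishing Hadamard differentiability of the inverse map. The result in [2] needs no envelope for the derivative.
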